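# Content Sharing with GenAI under Diminishing Returns: Where Do the Guarantees End?

Claude

*Autonomous unpublished manuscript*

## Abstract

Keinan and Ben-Porat study a platform that pays creators a fraction $\rho$ of its GenAI revenue for the use of their content. When GenAI quality is linear in the shared content, each $\rho$ induces at most one *full-sharing equilibrium* (FSE), and the optimal revenue can be approximated efficiently. They leave open the case of diminishing returns, where quality grows with an exponent $\beta\in(0,1)$. We determine how far their guarantees extend.

Let $\gamma$ be the elasticity of user traffic. Over the model's class of convex costs, uniqueness holds for every $\rho$ if and only if $\gamma\le\beta$. For $\gamma>\beta$, we find the exact thresholds on $\rho$ for existence and for uniqueness under enforced sharing, and an exact criterion for FSE uniqueness. When $\beta<\gamma<1$, the two thresholds differ, and for positive $\rho$ below a third threshold it is NP-hard to decide whether an FSE exists. When $\beta\le0.3\gamma^2$ and $\gamma<1$, maximizing the platform's revenue is NP-hard too. These hardness results concern exponentially small errors. For every $\beta$, we compute an $\varepsilon$-FSE with revenue at most $\varepsilon$ below that of the best FSE, in time polynomial in $1/\varepsilon$, the number of creators, and a bound on the range of qualities.

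## 1 Introduction

A platform that trains Generative AI (GenAI) on its creators' work builds a competitor to those creators. If they may refuse, the platform has to pay for their consent. Keinan and Ben-Porat [1] model this as a game in which each creator chooses a quality and how much of it to share, and the platform redistributes a fraction $\rho$ of its GenAI revenue.

Their analysis rests on one structural fact: if sharing is enforced, every $\rho$ induces exactly one equilibrium. Each $\rho$ therefore has a single candidate for an equilibrium with voluntary full sharing, and the platform only needs to search over $\rho$.

This fact is proved for GenAI quality that is linear in the data, whereas scaling laws suggest diminishing returns [12]. For that case, [1] gives partial results and simulations, and lists the extension of its guarantees as an open problem. The difficulty is that diminishing returns for the GenAI can mean increasing returns for the creators. As human content grows, the GenAI falls behind, and each unit of human content may earn more. This leads to our question: *For which parameters do existence, uniqueness and efficient optimization survive diminishing returns?*

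### 1.1 Our Contribution

Let $\beta\in(0,1]$ be the exponent of GenAI quality and $\gamma\in[0,1]$ the elasticity of traffic. Our first contribution is structural.

**Theorem 1** (Informal version of Theorems 5 and 6). *There are explicit thresholds $\rho_3\le\rho_2$, depending only on $\beta$ and $\gamma$, such that under enforced sharing:*

- *every instance has an equilibrium if and only if $\rho\ge\rho_2$;*
- *every instance has at most one equilibrium if and only if $\rho\ge\rho_3$.*

*Both thresholds are $0$ if $\gamma\le\beta$, and both are $1$ if $\beta<\gamma=1$. Otherwise $0<\rho_3<\rho_2<1$.*

Thus, for $\beta<\gamma<1$, a platform that lowers $\rho$ loses the guarantee of existence before it loses that of uniqueness. We also give an exact criterion for uniqueness under voluntary sharing. For power costs with exponent $\theta$, we show that the boundary moves from $\gamma\le\beta$ to $\gamma\le\beta+\theta-1$.

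Our second contribution is computational.

**Theorem 2** (Informal version of Theorems 8, 9 and 10).

- *If $\beta<\gamma<1$ and $0<\rho<\big(\frac{\gamma-\beta}{2-\beta-\gamma}\big)^2$, it is NP-hard to decide whether $\rho$ induces a full-sharing equilibrium.*
- *If $\beta\le0.3\gamma^2$ and $\gamma<1$, the platform's problem cannot be solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$, unless $\mathrm P=\mathrm{NP}$.*
- *For all $\beta$ and $\gamma$, it can be solved to accuracy $\varepsilon$, in both revenue and incentives, in time polynomial in $1/\varepsilon$, the number of creators, and the range of qualities.*

The constructions for general costs all use one lemma, which embeds certain quadratic games into the creators' game.

### 1.2 Related Work

Several recent papers study payment for training data in other models [13, 14, 15]. The works closest to ours are [1], which proves existence and uniqueness under enforced sharing when $\beta=1$ or $\rho=1$, and Yao et al. [2]. Theorem 1 of [2] covers, in our terms, enforced sharing with $\rho=0$ and $\gamma\le\beta$. Our positive result for $\gamma\le\beta$ is essentially theirs. Our contribution concerns $\gamma>\beta$, and it shows in particular that their hypothesis is necessary over convex costs.

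Under enforced sharing, the game is a Cournot oligopoly. Concave industry revenue is a classical sufficient condition for a unique equilibrium [4, 5]. The positive half of Theorem 5 is an application of that result, proved by the share-function method [4, 6]. Novshek [7] gave examples of nonexistence and a converse to his existence condition for general, not necessarily convex, costs. Other uniqueness criteria appear in [9, 10]. We have not found the criterion of Theorem 6 in this literature. It quantifies over all convex costs and allows payoffs that are not quasi-concave. One step of its proof is a standard increasing-differences argument [8].

He et al. [3] use Subset Sum to show that equilibrium existence is NP-hard in Tullock contests with heterogeneous elasticities, and they give an approximation scheme. We borrow their idea of players who have two consistent actions at the same aggregate. Our costs are convex, so the required non-concavity must come from the GenAI. Our reduction for the platform's problem must also withstand the platform's freedom to change $\rho$. Searching over a discretized aggregate, as our algorithm does, is a known technique [3, 11].

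## 2 Model

We use the diminishing-returns model of [1, Section 6.5]. The parameters $\alpha,\mu>0$, $\beta\in(0,1]$ and $\gamma\in[0,1]$ are fixed throughout. We write $b=1-\beta$ and $g=1-\gamma$.

**Creators.** An *instance* consists of $n\ge2$ creators and their costs. Each cost $c_i$ is non-decreasing, twice differentiable and strictly convex, with $c_i(0)=c_i'(0)=0$ and $c_i'(x)\to\infty$. Creator $i$ chooses a quality $x_i\ge0$ and a sharing level $s_i\in[0,1]$. Let $X=\sum_ix_i$ and $Z=\sum_ix_is_i$.

**GenAI and traffic.** The GenAI has quality $Q=\alpha Z^\beta$. The traffic $\mu X^\gamma$ is divided among the creators and the GenAI in proportion to quality.

**Revenue and utilities.** The platform announces $\rho\in[0,1]$, which induces a game $G(\rho)$ with utilities
$$U_i=\mu X^\gamma\,\frac{x_i+\rho Q\,x_is_i/Z}{X+Q}-c_i(x_i).$$
The term with $Z$ in the denominator is zero if $Z=0$, and $U_i=0$ if $x_i=0$. If the others share fully, then $x_is_i/Z\le x_i/X$, so
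$$U_i\le\mu x_i^\gamma-c_i(x_i).\tag{1}$$

When everyone shares fully, humans receive the fraction $v=v(X)=X/(X+\alpha X^\beta)$ of the traffic. Then $U_i=x_iP(X)-c_i(x_i)$, where the *price* $P$ and the platform's revenue $U_P$ are
$$P(X)=P_\rho(X)=\mu X^{-g}\big(\rho+(1-\rho)v\big),\qquad U_P=(1-\rho)\mu X^\gamma(1-v).\tag{2}$$

### 2.1 Solution Concepts

A quality profile $\mathbf x$ is a *full-sharing equilibrium* (FSE) if $(\mathbf x,\mathbf 1)$ is a pure Nash equilibrium of $G(\rho)$. It is an *enforced-sharing equilibrium* (ESE) if no creator gains by changing only her quality. Every FSE is an ESE. In an $\varepsilon$-FSE or $\varepsilon$-ESE, the relevant deviations gain at most $\varepsilon$.

## 3 Equilibrium Analysis

We first describe the sharing decision and the shape of the price, and then characterize existence and uniqueness. All proofs are in the appendix.

### 3.1 Best Sharing Response and the Price

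**Lemma 3.** *Suppose a creator has quality $x>0$, and the others share fully and have total quality $y>0$. With $X=x+y$, full sharing is optimal for her if and only if*
$$\rho y\ge\beta(1-\rho)\,v(X)\,x,\tag{3}$$
*or equivalently, if and only if*
$$\frac xX\le\bar\sigma(X):=\frac{\rho}{\rho+\beta(1-\rho)v(X)}.$$
*If $\beta<1$ and (3) holds, her utility is strictly increasing in her sharing level.*

The cap $\bar\sigma$ is non-increasing in $X$ and is at least $\rho$. Unlike in the linear model, sharing is not a binary decision. If $\beta<1$ and $\rho$ is slightly too small for (3), then $s=1$ beats $s=0$, and a fractional level beats both. An FSE test must therefore consider fractional deviations.

Next we define the thresholds. If $\gamma\le\beta$, set $\rho_2=\rho_3=\rho_\infty=0$. If $\gamma>\beta$, then for $k\in\{2,3\}$ let $j=k-1-g$ and define
$$F_k(v)=v\big[b(1-v)(j-g+b-2bv)-gj\big],\qquad M_k=\max_{v\in[0,1]}F_k(v),$$
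$$\rho_k=\frac{M_k}{M_k+gj},\qquad\rho_\infty=\Big(\frac{\gamma-\beta}{2-\beta-\gamma}\Big)^2.$$
Since $F_k$ is a cubic, computing $\rho_k$ only requires solving a quadratic equation.

**Lemma 4.** *For $k\in\{2,3\}$, we have $kP'+XP''\le0$ for all $X>0$ if and only if $\rho\ge\rho_k$. We have $P'\le0$ for all $X>0$ if and only if $\rho\ge\rho_\infty$. If $\beta<\gamma<1$, then $0<\rho_\infty<\rho_3<\rho_2<1$. If $\beta<\gamma=1$, all three thresholds equal $1$.*

### 3.2 Existence and Uniqueness

**Theorem 5.** *If $\rho\ge\rho_2$, then $G(\rho)$ has exactly one ESE in every instance. If $\rho<\rho_2$, some instance with two creators has no ESE.*

**Theorem 6.**

*(a) $G(\rho)$ has at most one ESE in every instance if and only if $\rho\ge\rho_3$.*

*(b) For $\rho>0$, $G(\rho)$ has at most one FSE in every instance if and only if*
$$(N+1)P'(X)+\min\{1,N\bar\sigma(X)\}\,XP''(X)\le0\quad\text{for all }X>0\text{ and all integers }N\ge2.\tag{4}$$

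The thresholds differ because one creator with a non-concave payoff can destroy existence, while a second equilibrium needs at least two creators who expand together. Voluntary sharing limits any $N$ such creators to a combined share of $N\bar\sigma$.

Condition (4) holds for $\rho\ge\rho_3$ and fails for $\rho<\rho_\infty$. Hence **the FSE is guaranteed to be unique for every $\rho$ if and only if $\gamma\le\beta$.** If $\rho\ge\beta/(1+\beta)$, then $\bar\sigma\ge1/2$, and (4) is equivalent to $\rho\ge\rho_3$.

For example, take $\gamma=0.8$ and $\beta=0.2$, values used in the simulations of [1]. Then $\rho_\infty=0.36$, $\rho_3\approx0.373$ and $\rho_2=11/27\approx0.407$. Here $\rho_3$ is the exact uniqueness threshold for FSEs as well.

### 3.3 Analysis under Power Cost Functions

Our counterexamples so far use costs with nearly linear stretches. The next result says exactly how much curvature power costs need.

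**Proposition 7.** *Fix $\theta>1$ and consider costs $c_i(x)=a_ix^\theta$.*

*(a) If $\theta\ge1+\gamma-\beta$, every such instance has exactly one ESE for every $\rho>0$.*

*(b) If $\theta<1+\gamma-\beta$, then for every $M$ there are $\rho>0$ and an instance with identical creators that has at least three FSEs. The platform's revenues in two of them differ by a factor larger than $M$.*

At the default values $\theta=1.5$ and $\gamma=0.8$ of [1], the boundary is $\beta=0.3$.

## 4 The Platform's Revenue Maximization Problem

Since $\rho$ no longer determines the FSE, the platform announces $\rho$ and recommends a profile. Let
$$\mathrm{OPT}=\sup\{U_P(\mathbf x,\rho):\rho\in[0,1],\ \mathbf x\text{ is an FSE of }G(\rho)\}.$$
The set is nonempty, by Theorem 5 and Lemma 3 at $\rho=1$. Following the relaxation in [1], an *$\varepsilon$-solution* is a pair $(\rho,\mathbf x)$ such that $\mathbf x$ is an $\varepsilon$-FSE of $G(\rho)$ and $U_P\ge\mathrm{OPT}-\varepsilon$.

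### 4.1 Lower Bounds

In this subsection, $\alpha,\beta,\gamma,\mu$ are fixed rationals. The input is a list of strongly convex, piecewise polynomial costs with rational coefficients and breakpoints.

**Theorem 8.** *Let $\beta<\gamma<1$, and fix a rational $\rho\in(0,\rho_\infty)$. Deciding whether $G(\rho)$ has an FSE is NP-hard, and so is deciding whether it has an ESE. Some instances have $2^{\Omega(n)}$ FSEs.*

This does not yet make revenue maximization hard, since the platform might avoid the difficult values of $\rho$. The next theorem rules this out when returns diminish quickly.

**Theorem 9.** *Let $\gamma<1$ and $0<\beta\le0.3\gamma^2$. Unless $\mathrm P=\mathrm{NP}$, no algorithm that runs in time polynomial in the input size and $\log(1/\varepsilon)$ computes an $\varepsilon$-solution, or computes $\mathrm{OPT}$ to within $\varepsilon$.*

**Proof sketch.** Just below a local maximum of $P$, small creators with nearly linear costs face a binary choice. Depending on their size, they either contract or expand when the others expand. The first kind encode the items of a Subset Sum instance. The second kind act as guards that exclude all nearby totals except the target.

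Two large creators then constrain $\rho$. One withholds content if $\rho$ drops. The other offsets expansion by the rest, so raising $\rho$ costs the platform more than it earns.

### 4.2 Algorithm

An instance has *range* $K\in\mathbb N$ if $c_i(K)\ge\mu K^\gamma$ for all $i$, and all qualities in all FSEs, for all $\rho$, are at least $1/K$. This parameter plays the role of the quality bounds in [1, Theorem 8].

**Algorithm 1.** The input is the instance, $K$, $\varepsilon$, and a step $\delta$. A *grid value* is a multiple of $\delta$.

1. For each pair of grid values $\rho\in[0,1]$ and $X\in(0,nK]$, perform Steps 2 and 3.
2. For each creator $i$, let $S_i$ contain each grid value $x\in[\frac1{2K},K]$ with $X-x\ge\frac1{2K}$ that passes the following test. Against a fully shared total of $X-x$, no grid deviation $(x',s')\in[0,K]\times[0,1]$ improves on $(x,1)$ by more than $\varepsilon/2$.
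3. By dynamic programming over partial sums, find $x_i\in S_i$ with $\sum_ix_i=X$, if such values exist.
4. Among the pairs $(\rho,\mathbf x)$ found, return one with the largest revenue.

**Theorem 10.** *Let $\beta\in(0,1]$ and $\gamma\in[0,1]$. Every instance has a finite range. Given an instance of range $K$, Algorithm 1 with a suitable $\delta$ returns an $\varepsilon$-solution using $\mathrm{poly}(n,K,1/\varepsilon)$ arithmetic operations and evaluations of revenues and costs.*

The instances in Theorem 9 have range $O(n)$. For those instances, polynomial dependence on $1/\varepsilon$ is achievable, while polynomial dependence on $\log(1/\varepsilon)$ would imply $\mathrm P=\mathrm{NP}$.

## 5 Discussion and Future Work

The structure found in [1] survives whenever GenAI quality scales at least as fast as traffic. Otherwise, the revenue share has a second role besides buying consent: it must be large enough to guarantee existence and uniqueness.

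Several questions remain. We prove hardness of revenue maximization only for $\beta\le0.3\gamma^2$ and $\gamma<1$, and we do not settle its high-accuracy complexity elsewhere. We also leave open the complexity of FSE existence for $\rho\ge\rho_\infty$, for $\gamma=1$, and for power costs. Finally, OPT assumes that creators follow the recommended equilibrium. Proposition 7 shows that this assumption can matter greatly at a given $\rho$, which motivates optimizing against the worst FSE.

## A Auxiliary Lemmas

Let $\mathcal D=X\frac{d}{dX}$, so that $\mathcal Dv=bv(1-v)$. Differentiating (2), the elasticity $e=XP'/P$ satisfies
$$e=-g+b\psi,\qquad\mathcal De=b^2\psi(1-2v-\psi),\qquad\text{where }\ \psi=\frac{(1-\rho)v(1-v)}{\rho+(1-\rho)v}\in[0,1).\tag{5}$$
Under full sharing, a creator with share $\sigma=x/X$ has marginal revenue
$$m=P+xP'=P(1+\sigma e)\in[(1-\sigma g)P,\ 2P].\tag{6}$$

### A.1 Realizing Quadratic Games

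A *local game* is specified by a value $\rho_0$ and, for each creator, a *base* $l_i>0$, an action interval $[\underline t_i,\overline t_i]$ of length at least $1$, and a real number $h_i$. Let $L=\sum_il_i$. Evaluating at $(L,\rho_0)$, put
$$A_i=2P'+l_iP'',\qquad B_i=P'+l_iP'',\qquad C_i=\partial_\rho(P+l_iP').$$
For an action profile $\mathbf t$, write $E=\sum_it_i$ and $E_{-i}=E-t_i$. The payoffs, which depend on a real parameter $r$, are
$$V_i=t_i\big(\tfrac12A_it_i+B_iE_{-i}+C_ir-h_i\big).$$
A *$\kappa$-equilibrium* is a profile at which no deviation gains more than $\kappa$. A *$\kappa$-strict corner* is a profile of interval endpoints at which every deviation $t_i'$ loses at least $\kappa|t_i'-t_i|$.

**Lemma 11.** *Let $\gamma>\beta$. Fix a local game and $\kappa\in(0,1)$. Let $\Lambda$ be an integer that bounds $n$, $L$, $1/\kappa$, and all of $1/l_i,|h_i|,|\underline t_i|,|\overline t_i|$. Let $\delta=\Lambda^{-d}$, where $d$ is any sufficiently large integer, depending only on $\alpha,\beta,\gamma,\mu$. There is an instance with the following properties.*

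*(a) If $\mathbf t$ is a $\kappa$-strict corner at $r=0$, then $G(\rho_0)$ has an ESE with $|x_i-l_i-\delta t_i|\le\delta^3$ for all $i$. This ESE is an FSE if each creator $i$ satisfies (3) at quality $l_i+\delta\overline t_i+\delta^3$ against $y=X-x_i$. The latter holds for $i$ whenever $l_i/L\le\bar\sigma(L)-1/\Lambda$.*

*(b) For any $\rho$, let $\mathbf x$ be a $\delta^6$-ESE of $G(\rho)$, and let $t_i$ be the action closest to $(x_i-l_i)/\delta$. Then $|x_i-l_i-\delta t_i|\le2\delta^3$. If moreover $\rho=\rho_0+\delta r$ with $|r|\le\Lambda$, then $\mathbf t$ is a $\kappa$-equilibrium at $r$.*

**Proof.** Here $O(\cdot)$ hides polynomials in $\Lambda$ that do not depend on $d$. On $[L/2,2L]$, both $1/P$ and the derivatives of $P$ up to third order are $O(1)$, uniformly in $\rho$.

**Step 1: The costs.** Put $\eta=\delta^3$, $x_i^-=l_i+\delta\underline t_i$ and $x_i^+=l_i+\delta\overline t_i$. Let $H(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $H'\ge\min\{H,1-H\}$. Choose $\pi_i$ within $\delta^2$ of $P(L)+l_iP'(L)+\delta h_i$, evaluated at $\rho_0$. It is positive by (6). Define $c_i(0)=0$ and
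$$c_i'(x)=\eta x+\pi_i\,H\Big(\frac{x-x_i^-+\eta}{\eta}\Big)+\eta^{-2}H\Big(\frac{x-x_i^+}{\eta}\Big).$$
These costs satisfy the model's assumptions, and they are strongly convex and piecewise polynomial.

**Step 2: Four estimates.** The first three hold for every $\rho$.

(i) For $x\ge x_i^++\eta$, we have $c_i(x)\ge\eta^{-2}(x-x_i^+-\eta/2)$. By (1), the utility is below $-1$ at every sharing level.

(ii) By (6), $m\ge\gamma P_0(X)$, and $P_0(X)/X$ is decreasing. Hence $m\ge\omega X$ for $X\le2L$, where $1/\omega=O(1)$. As long as $X\le 2L$, the utility therefore has slope at least $\omega x/2$ at each $x\in(0,x_i^--\eta]$.

In the next two estimates, assume $x_j=l_j+\delta t_j+O(\eta)$ for all $j\neq i$.

(iii) Moving $x_i\in[x_i^--2\eta,x_i^++\eta]$ to the nearest point of $[x_i^-,x_i^+]$ loses at most $O(\eta)$. Indeed, revenue changes by $O(\eta)$, and cost increases by at most $O(\eta)$.

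(iv) Let $\rho=\rho_0+\delta r$ with $|r|\le\Lambda$, and let $x_i=l_i+\delta t_i+O(\eta)$. Taylor's theorem gives
$$m_i-\pi_i-\eta x_i=\delta\,\frac{\partial V_i}{\partial t_i}+O(\delta^2).\tag{7}$$
On $[x_i^-,x_i^+]$, the left side equals $\partial U_i/\partial x_i$. So moving from $l_i+\delta t_i$ to $l_i+\delta t_i'$ changes $U_i$ by
$$\delta^2\big(V_i(t_i')-V_i(t_i)\big)+O\big(\delta^3|t_i'-t_i|\big).\tag{8}$$

**Step 3: Part (b).** By (i), $x_i\le x_i^++\eta$ for all $i$. If $x_i<x_i^--2\eta$, then by (ii), moving to $x_i^--\eta$ gains more than $\eta^2=\delta^6$. This proves the first claim. By (iii) and (8), no local deviation gains more than $O(\delta)\le\kappa$.

**Step 4: Part (a).** Let $I_i=[x_i^--\eta,x_i^-]$ if $t_i=\underline t_i$, and $I_i=[x_i^+,x_i^++\eta]$ otherwise. Fix $x_j\in I_j$ for $j\ne i$.

By (i) and (ii), every best quality response lies in $[x_i^--\eta,x_i^++\eta]$. By (8) and strictness, $l_i+\delta t_i$ beats every other point of $[x_i^-,x_i^+]$, and it beats the opposite endpoint by at least $\kappa\delta^2/2$. By (iii), it also beats the points beyond that endpoint. So every best response is a stationary point in $I_i$.

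By (7) and strictness, throughout $I_i$ the quantity $m_i-\pi_i-\eta x_i$ is at most $-\kappa\delta/2$ if $t_i=\underline t_i$, and at least $\kappa\delta/2$ otherwise. Consider a stationary point in $I_i$, and let $H$ denote the value of the ramp that is active there. In the first case, both $\pi_iH=m_i-\eta x_i$ and $\pi_i(1-H)$ are at least $\kappa\delta/2$. In the second case, the same holds for $\eta^{-2}H$ and $\eta^{-2}(1-H)$. In both cases,
$$c_i''\ge\frac{\kappa\delta}{2\eta}=\frac{\kappa}{2\delta^2},$$
which exceeds the second derivative of revenue.

Every stationary point in $I_i$ is thus a strict local maximum, so there is only one. The best response is unique, and hence continuous in $\mathbf x_{-i}$. Brouwer's theorem gives an ESE in $\prod_iI_i$.

The right side of (3) increases in $x$. So if (3) holds at $x_i^++\eta$, full sharing is optimal at every quality not excluded by (i), and the ESE is an FSE. Finally, if $l_i/L\le\bar\sigma(L)-1/\Lambda$, then (3) has slack at least $L\beta v(L)/\Lambda$ at the bases. This slack absorbs perturbations of size $O(\delta)$. ∎

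### A.2 Switches and Passive Creators

In each construction we choose the local game first, then $\kappa$, then $\Lambda$. We write $o(1)$ for an error bounded by $\sqrt\kappa$ times a factor that depends only on the local game. In the reductions, this factor is at most exponential in the input size, so $\kappa$ needs only polynomially many bits.

A *passive* creator has interval $[-1,0]$, and $h_i$ is so negative that $\partial V_i/\partial t_i\ge1$ for all profiles and all relevant $r$. She strictly prefers $0$, and $|t_i|\le\kappa$ in a $\kappa$-equilibrium.

A *switch with threshold $\tau_i$* has $A_i>0$, $B_i\ne0$, and $h_i=\frac12A_i(\underline t_i+\overline t_i)+B_i\tau_i$. For a switch, write
$$\lambda_i=C_i/B_i,\qquad D_i=B_i(E_{-i}+\lambda_ir-\tau_i).$$

**Lemma 12.** *A switch prefers $\overline t_i$ if $D_i>0$ and $\underline t_i$ if $D_i<0$, and she loses at least $|D_i|$ per unit of deviation. In a $\kappa$-equilibrium, she is in one of two states:*

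- ***high:*** *$t_i=\overline t_i-o(1)$ and $D_i\ge-o(1)$;*
- ***low:*** *$t_i=\underline t_i+o(1)$ and $D_i\le o(1)$.*

**Proof.** Up to a constant,
$$V_i=t_iD_i-\tfrac12A_i(t_i-\underline t_i)(\overline t_i-t_i).$$
Her loss relative to the better endpoint $t^*$ is $|D_i||t_i-t^*|+\frac12A_i(t_i-\underline t_i)(\overline t_i-t_i)$. In a $\kappa$-equilibrium, both terms are at most $\kappa$. The second places $t_i$ near an endpoint. If that endpoint is not $t^*$, the first gives $|D_i|=o(1)$. ∎

### A.3 Share Functions

**Lemma 13.** *Suppose $P$ is bounded away from zero near $X=0$. Suppose also that each function*
$$\Psi_i(\sigma,X)=\frac{P(X)(1+\sigma e(X))}{c_i'(\sigma X)}$$
*is strictly decreasing in both arguments on $(0,1)\times(0,\infty)$. Then there is exactly one ESE.*

**Proof.** Since $c_i(x)/x\to0$, a small quality earns positive utility. So ESE qualities are positive and satisfy $\Psi_i(x_i/X,X)=1$. These conditions are also sufficient, because both arguments increase with $x_i$.

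By (6), $\Psi_i\to\infty$ when either argument tends to $0$, and $\Psi_i\to0$ as $X\to\infty$. Hence $\sigma_i(X)=\sup\{\sigma<1:\Psi_i(\sigma,X)\ge1\}$ is positive and continuous, and it is strictly decreasing wherever it is below $1$. It tends to $1$ as $X\to0$ and to $0$ as $X\to\infty$. So $\sum_i\sigma_i(X)=1$ has exactly one solution, which gives the unique ESE. ∎

## B Omitted Proofs from Section 3

**Proof of Lemma 3.** Let $z=xs$ and $Z=z+y$. Differentiation gives
$$\frac{\partial U}{\partial z}=\frac{\mu X^\gamma Q}{Z(X+Q)^2}\Big[\rho X\Big(\beta+\frac{by}{Z}\Big)+\rho\alpha yZ^{-b}-\beta x\Big].\tag{9}$$
The bracket is non-increasing in $z$, and it is strictly decreasing if $\rho>0$ and $\beta<1$. At $z=x$, it equals $\rho y/v-\beta(1-\rho)x$. Both claims follow. ∎

**Proof of Lemma 4.** We have $X(kP'+XP'')=\mathcal D(\mathcal D+k-1)P$. Let $F_\infty(v)=v[b(1-v)-g]$. Using $\mathcal Dv=bv(1-v)$, we obtain, for all $\beta$ and $\gamma$,
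$$X(kP'+XP'')=\mu X^{-g}\big[(1-\rho)F_k(v)-\rho gj\big],$$
$$XP'=\mu X^{-g}\big[(1-\rho)F_\infty(v)-\rho g\big].\tag{10}$$

If $\gamma\le\beta$, then $b\le g$. So $F_\infty\le0$ and $F_k\le jF_\infty\le0$, and all the inequalities hold for every $\rho$.

If $\gamma>\beta$, then $v$ ranges over $(0,1)$. Moreover, $F_k'(0)=(b-g)(b+j)>0$ and $\max F_\infty=(b-g)^2/(4b)$. This gives the stated thresholds. They equal $1$ if $g=0$, and they lie in $(0,1)$ otherwise.

For the strict ordering, let $\beta<\gamma<1$. All three maxima are attained in the interior of $(0,1)$. So at or below each threshold, the corresponding expression is nonnegative for some $X$. At $\rho=\rho_k$, the function $X^kP'$ is non-increasing and is negative near $0$, so $P'<0$ everywhere. Taking $k=3$ gives $\rho_3>\rho_\infty$. Taking $k=2$ gives $3P'+XP''<0$ everywhere, so $\rho_2>\rho_3$. ∎

**Proof of Theorem 5.** Let $\rho\ge\rho_2$. Then $P'\le0$, so $P+\sigma XP'$ is non-increasing in $\sigma$. Its derivative in $X$ is $(1-\sigma)P'+\sigma(2P'+XP'')\le0$. Lemma 13 applies.

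Now let $\rho<\rho_2$, which implies $\gamma>\beta$. Set $\rho_0=\rho$.

**Step 1: Bases with $A_1,B_1>0>B_2$.** Suppose first that $P'\le0$ everywhere. The function $2P'+XP''$ is positive on some interval, and $P'$ cannot vanish identically there. Choose $L$ with $P'(L)<0<2P'(L)+LP''(L)$. Take $l_2$ small and $l_1=L-l_2$.

Suppose instead that $P'>0$ somewhere. If $(XP')'\ge0$ held wherever $P'>0$, then $XP'$ would stay above a positive constant from that point on. This would give $P\to\infty$, contradicting $P\le\mu X^{-g}$. So some $L$ satisfies $P'(L)>0>P'(L)+LP''(L)$. Take $l_1$ small and $l_2=L-l_1$.

**Step 2: Matching pennies.** Choose $W\ge1$ with $|B_2|W/4\ge|A_2|+1$. Creator 1 is a switch on $[0,W]$ with threshold $1/2$. Creator 2 has interval $[0,1]$ and $h_2=B_2W/2$. At $r=0$, her slope is $A_2t_2+B_2(t_1-W/2)$.

Consider a $\kappa$-equilibrium. If creator 1 is low, creator 2's slope is at least $1$, so $t_2\ge1-\kappa$. But being low requires $t_2\le1/2+o(1)$. If creator 1 is high, then similarly $t_2\le\kappa$, while being high requires $t_2\ge1/2-o(1)$. So no $\kappa$-equilibrium exists for small $\kappa$, and Lemma 11(b) gives an instance without an ESE. ∎

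**Proof of Theorem 6.** We prove both parts together, replacing $\bar\sigma$ by $1$ for part (a). By Lemma 4, condition (4) is then equivalent to $\rho\ge\rho_3$.

**Step 1: Setup for sufficiency.** Assume (4). Letting $N\to\infty$ gives $P'\le0$. So equilibrium qualities are positive and satisfy
$$P(X)+x_iP'(X)=c_i'(x_i).\tag{11}$$
Given $X$, this equation has at most one solution $x_i$. Two distinct equilibria $\mathbf x,\mathbf x'$ therefore have distinct totals, say $X<X'$. Let $J=\{i:x_i'\ge x_i\}$. At least one member of $J$ increases strictly.

**Step 2: The case $J=\{i\}$.** The others' totals satisfy $y'<y$. Consider the deviations $X'-y$ against $y$ and $X-y'$ against $y'$. Both lie strictly between $x_i$ and $x_i'$, and they sum to $x_i+x_i'$. By strict convexity, their combined cost is less than $c_i(x_i)+c_i(x_i')$. Their combined revenue exceeds the combined equilibrium revenue by
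$$(y-y')\big(P(X)-P(X')\big)\ge0.$$
So one of the two deviations is profitable, a contradiction.

**Step 3: The case $|J|=N\ge2$.** Let $Y\ge Y'$ be the totals outside $J$ in the two equilibria. Define $\Phi(u)=NP(u)+(u-Y)P'(u)$. Summing (11) over $J$ gives
$$\Phi(X)=\sum_{i\in J}c_i'(x_i)<\sum_{i\in J}c_i'(x_i')=NP(X')+(X'-Y')P'(X')\le\Phi(X').$$
For $u\in[X,X']$, using Lemma 3 in part (b), we have
$$0\le\frac{u-Y}{u}\le\frac{X'-Y'}{X'}\le\min\{1,N\bar\sigma(X')\}\le\min\{1,N\bar\sigma(u)\}.$$
Thus $\Phi'(u)=(N+1)P'(u)+(u-Y)P''(u)$ is a convex combination of $(N+1)P'(u)$ and the left side of (4) at $u$. So $\Phi'\le0$ on $[X,X']$, a contradiction.

**Step 4: Necessity.** Suppose (4) fails, which implies $\gamma>\beta$. Set $\rho_0=\rho$. We claim that there are $L$, $N\ge2$ and a base $l<L\min\{1/N,\bar\sigma(L)\}$ whose coefficients satisfy
$$B>0,\qquad A+(N-1)B>0.$$
If $P'(L)>0$ for some $L$, take $N=2$ and $l$ small. Otherwise, take $(L,N)$ violating (4) and $l$ close to its upper bound. Then $A+(N-1)B=(N+1)P'+NlP''>0$. Since $B=A-P'\ge A$, also $B>0$.

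Take $N$ creators with base $l$, interval $[0,1]$, and a common $h$ satisfying
$$\max\{0,A/2\}<h<(N-1)B+\min\{A,A/2\}.$$
Such an $h$ exists by the claim. Divide the remainder $L-Nl$ among passive creators whose shares are below $\bar\sigma(L)$, and let them play $0$.

If all $N$ creators play $0$, a deviation to $t$ loses $t(h-At/2)$. If all play $1$, it loses $(1-t)\big(A(1+t)/2+(N-1)B-h\big)$. Both profiles are therefore $\kappa$-strict corners for small $\kappa$. Lemma 11(a) gives two distinct ESEs, and in part (b) both are FSEs. ∎

**Proof of Proposition 7.** *Part (a).* We verify the hypotheses of Lemma 13. First, $P\ge\mu\rho X^{-g}$. Next, since $\theta-1\ge b-g$, (5) gives
$$e-(\theta-1)\le-b(1-\psi)\le0.$$
Hence $\sigma\,\partial_\sigma\ln\Psi_i=\frac{\sigma e}{1+\sigma e}-(\theta-1)<0$. In the other argument,
$$X\,\partial_X\ln\Psi_i=e-(\theta-1)+\frac{\sigma\,\mathcal De}{1+\sigma e}.$$
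If $b\psi=0$, this equals $-g-(\theta-1)<0$. Otherwise, $\mathcal De\le b^2\psi(1-\psi)$ and $1+\sigma e>\sigma b\psi$. The last term is then smaller than $b(1-\psi)$, so the sum is negative.

*Part (b).* Let $f_\rho(X)=P_\rho(X)/X^{\theta-1}$, which increases in $\rho$. Since $P_0\le\mu X^{\gamma-\beta}/\alpha$, we have $f_0\to0$ as $X\to0$. For $\rho>0$, we have $f_\rho\to\infty$ as $X\to0$. Also $f_1\to0$ as $X\to\infty$.

Put $a=f_0(1)/2$ and make the following choices in order:

- $X_3>1$ with $f_1(X_3)<a$;
- an arbitrarily small $X_2<1$ with $f_0(X_2)<a$;
- $\rho\in(0,1/2)$ with $f_\rho(X_2)<a$;
- $X_1<X_2$ with $f_\rho(X_1)>a$.

Give each of $n$ creators the cost $an^{\theta-1}x^\theta/\theta$. The symmetric first-order condition is $f_\rho(X)(1+e/n)=a$. For large $n$, it has a root in each of $(X_1,X_2)$, $(X_2,1)$ and $(1,X_3)$.

Each root gives an FSE for large $n$. The others' total lies in $[X_1/2,X_3]$. Let $x_0=\rho X_1/2$. On $[0,x_0]$, full sharing is optimal by (3). The utility is also concave there, because the second derivative of revenue is bounded and $c''\ge a(\theta-1)n^{\theta-1}$, using $\theta<2$. For large $n$, this interval contains $X/n$, and qualities above $x_0$ have negative utility by (1).

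The platform earns at most $\mu X_2^\gamma$ at the first root and at least $\frac12\mu(1-v(X_3))$ at the third. Since $X_2$ was arbitrarily small, the ratio is unbounded. ∎

## C Omitted Proofs from Section 4

Both reductions start from Subset Sum, with positive integers $w_1,\dots,w_N$ of sum $S$ and an integer target $0<T<S$.

Each reduction identifies a total $L_0$ at which $P'=0>P''$. It then chooses a rational $L$ with $L_0-L\in[\nu/(2N),\nu/N]$, where $\nu>0$ is a sufficiently small constant. In both cases, $p=P'(L)$ and $\ell=p/|P''(L)|$ are positive and of order $\nu/N$. A creator with base $l$ has
$$A=p(2-l/\ell),\qquad B=p(1-l/\ell).$$
We use the following switches, with rational bases within one percent of the stated values.

| Role | Base | Sign of $B$ | Interval | Threshold |
|---|---|---|---|---|
| Item $i$ | $3\ell/2$ | negative | $[0,w_i]$ | $T-1/2$ |
| Upper guard | $\ell/3$ or $2\ell/3$ | positive | $[0,W]$ | $T+1/10$ |
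| Lower guard | $\ell/3$ or $2\ell/3$ | positive | $[-W,0]$ | $T-1/10$ |

For a subset of weight $T$, its *solution profile* has $t_i=w_i$ for the chosen items and $t_i=0$ for every other creator. By Lemma 12, at $r=0$ each switch in this profile loses at least $|B_i|/10$ per unit of deviation.

All bases, intervals, $\kappa$ and $\Lambda$ below have polynomially many bits. The values of $P$ and its derivatives can be approximated to polynomially many bits in polynomial time. We can therefore choose rational $\pi_i$ in Lemma 11 and construct the instance in polynomial time.

**Proof of Theorem 8.** Set $\rho_0=\rho$. The bracket in (10) is a quadratic in $v$ that is negative at $0$ and $1$ and positive somewhere between them. Its larger root is simple and gives $L_0$.

Use the $N$ items and one guard of each kind, with base $\ell/3$ and $W=S$. Fill the rest of $L$ with a constant number of passive creators. For small $\nu$, all shares can be made at most $\rho/2$, which is below $\bar\sigma(L)$.

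By Lemma 11(a), each solution profile yields its own FSE. Taking unit weights and $T=\lfloor N/2\rfloor$ gives $2^{\Omega(n)}$ FSEs.

Conversely, an ESE yields a $\kappa$-equilibrium at $r=0$ by Lemma 11(b). Round each action to its nearest endpoint. All thresholds are at least $1/10$ away from the integers, so by Lemma 12 the rounded profile obeys these rules exactly:

- an item is high if and only if $E_{-i}\le T-1$;
- the upper guard is high if and only if $E_{-i}\ge T+1$;
- the lower guard is high if and only if $E_{-i}\ge T$.

If $E>T$, the upper guard cannot be low, so $E\ge T+S+1$. All items are then low, which gives $E\le S$, a contradiction.

If $E<T$, the lower guard cannot be high, so $E\le T-S-1<0$. All items are then high, which gives $E\ge0$, a contradiction.

Hence $E=T$. The rules force both guards to play $0$, so the high items have total weight $T$. Thus an ESE exists if and only if an FSE exists, if and only if the Subset Sum instance has a solution. ∎

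**Proof of Theorem 9.**

**Step 1: The operating point.** For a total $L$, define $\rho_0$ by $\rho_0/(1-\rho_0)=\beta v(L)$. Then $\bar\sigma(L)=1/2$, and (10) becomes
$$LP'(L)=\mu L^{-g}(1-\rho_0)\,v\,\big[b(1-v)-g(1+\beta)\big].$$
Put $\zeta=\beta(2-\gamma)$, so that $\beta<\zeta\le0.3\gamma$. The bracket equals $\gamma-\zeta-bv$. It vanishes at a value $v\in(0,1)$, which defines $L_0$, and it is positive for $L<L_0$. At $L_0$, differentiating (10) with $\rho$ held fixed gives
$$L^2P''=-\mu L^{-g}(1-\rho_0)(1-v)(\gamma-\zeta)(\gamma+\beta-2\zeta)<0.\tag{12}$$
Choose $L$ just below $L_0$ as described above, with its associated $\rho_0$. Differentiating (2) gives
$$C_i=\mu L^{-g}(1-v)\Big(1-\frac{l_i}{L}(g+bv)\Big).\tag{13}$$

**Step 2: The creators.** Use the $N$ items and two pairs of guards, each pair consisting of an upper and a lower guard. The pairs have bases $\ell/3$ and $2\ell/3$, and we denote their ratios $C/B$ by $\lambda$ and $\lambda'$. The length $W$ is fixed in Step 5. Add two large creators:

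- The *anchor* is passive and has base $L/2$.
- The *damper*, indexed by $0$, has the remaining base, which is slightly below $L/2$. Her interval is $[-S-2W-2,\,0]$, and $h_0=B_0(2S+3)$.

For small $\nu$, we have $B_0<0<C_0$ and
$$\lambda'\ge\tfrac32\lambda>0,\qquad p\le|B_0|,\qquad C_0/\lambda\le|B_0|.\tag{14}$$
Since $A_0=B_0+p\le0$, the damper's payoff is concave. Its slope is
$$\partial V_0/\partial t_0=p\,t_0+|B_0|(2S+3-E)+C_0r.\tag{15}$$

Let $R=(1-\rho_0)(\gamma-bv)/L>0$ and $\chi=RC_0/|B_0|$. By (12) and (13), as $\nu\to0$,
$$\chi\to\frac{\zeta(1+\zeta)}{(\gamma-\zeta)(\gamma+\beta-2\zeta)}.$$
The denominator minus the numerator equals
$$\gamma^2-\beta(2+4\gamma-3\gamma^2)+\zeta(\zeta-\beta).$$
This is positive, because $2+4\gamma-3\gamma^2\le10/3$ and $\beta\le0.3\gamma^2$. So for small $\nu$, the value $\chi$ is bounded by a constant smaller than $1$.

Let $U^*$ be the platform's revenue at $(L,\rho_0)$. Let $\Sigma=\rho y-\beta(1-\rho)vx$ be the anchor's slack in (3), which is zero at the bases. At that point,
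$$d\ln U_P=\frac{R\,dX-d\rho}{1-\rho_0},\qquad\partial_\rho\Sigma>0,\qquad\partial_y\Sigma=\rho_0\Big(1-\frac{b(1-v)}2\Big)>0.\tag{16}$$
Put $R'=\partial_y\Sigma/\partial_\rho\Sigma>0$. We apply Lemma 11 to this local game and set $\varepsilon=\delta^6$.

**Step 3: A solution gives high revenue.** A solution profile has $E=T\ge1$ and $r=0$. The slope (15) is positive there, so the profile is a $\kappa$-strict corner, and Lemma 11(a) gives an ESE of $G(\rho_0)$.

Every creator except the anchor has a base share below $1/2$, by a margin of at least $1/\Lambda$ for large $\Lambda$. The anchor faces $y=L/2+\delta T+O(\delta^3)$, so by (16) she satisfies (3) at quality $L/2+\delta^3$. The ESE is therefore an FSE. By (16) again, $\mathrm{OPT}\ge U^*+\Omega(\delta)$.

**Step 4: High revenue constrains $\rho$.** Conversely, let $\mathbf x$ be an $\varepsilon$-FSE of any $G(\rho)$ with $U_P\ge U^*$. Write $\rho=\rho_0+\delta r$, and take $\mathbf t$ from Lemma 11(b).

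The anchor's slack satisfies $\Sigma\ge-\delta^2$. Otherwise, by (9) and the boundedness of $\partial^2U/\partial z^2$, withholding an amount of order $\delta^2$ would gain her $\Omega(\delta^4)>\varepsilon$.

The slack $\Sigma$ is affine and increasing in $\rho$, and $U_P$ is affine and decreasing in $\rho$. Both slopes are bounded away from zero. Hence $|r|$ is at most a fixed constant times the total length of the action intervals. We choose the anchor's $h_i$, and then $\Lambda$, to cover this range of $r$. Then $\mathbf t$ is a $\kappa$-equilibrium at $r$, and the anchor's action is $o(1)$. Linearizing the two constraints by (16) gives
$$-R'E-o(1)\le r\le RE+o(1).\tag{17}$$
In particular, $E\ge-o(1)$.

**Step 5: The damper bounds $E$.** The other creators' actions sum to at most $S+2W$, so $t_0\ge-S-2W-1$. The damper can therefore lower her action by $\sqrt\kappa$. This gains at most $\kappa$, so (15) is at least $-o(1)$. Using $pt_0\le0$ and (17),
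$$E\le2S+3+\frac{C_0}{|B_0|}\,r+o(1)\le2S+3+\chi E+o(1).$$
Thus $|E|$ and $|r|$ are at most
$$M=1+\frac{(1+R+R')(2S+4)}{1-\chi},$$
which does not depend on $W$. We choose $W$ to be an integer larger than $(1+\lambda')M+S+2$.

**Step 6: The guards determine $E$.** Consider the first pair of guards. By Lemma 12, a high upper guard requires $E+\lambda r\ge T+W-o(1)$, and a low lower guard requires $E+\lambda r\le T-W+o(1)$. Our choice of $W$ excludes both, and likewise for the second pair. So all four guards play $o(1)$, and Lemma 12 gives
$$|E-T+\lambda r|\le\tfrac1{10}+o(1),\qquad|E-T+\lambda'r|\le\tfrac1{10}+o(1).$$
Since $\lambda'\ge\frac32\lambda$, eliminating $r$ gives $|E-T|\le\frac12+o(1)$. Subtracting the two expressions gives $|r|\le1/\lambda$.

**Step 7: Recovering a subset.** We now have $E\le T+1\le S$ and $t_0\ge-S-1$. By (14), the slope (15) is at least
$$-|B_0|(S+1)+|B_0|(S+3)-|B_0|=|B_0|.$$
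Hence $t_0\ge-\sqrt\kappa$, since otherwise raising it by $\sqrt\kappa$ would gain more than $\kappa$. So $E$ is within $o(1)$ of the total weight of the high items. This weight is an integer within $\frac12+o(1)$ of $T$, and therefore equals $T$.

If the Subset Sum instance has a solution, then by Step 3 every $\varepsilon$-solution has revenue at least $U^*$, and by Steps 4–7 it reveals a subset of weight $T$. If it has no solution, then $\mathrm{OPT}\le U^*$, and the gap $\Omega(\delta)$ between the two cases is much larger than $\varepsilon$. Since $\log(1/\varepsilon)$ is polynomial in the input size, both claims follow. All bases are $\Omega(1/N)$, so the instance has range $O(n)$. ∎

**Proof of Theorem 10.**

**Step 1: The range is finite.** Choose $K_0$ with $c_i(K_0)\ge\mu K_0^\gamma$ for all $i$. By (1), qualities above $K_0$ have negative utility, so $X\le nK_0$ in every FSE. Also $X>0$, since at the zero profile a small withheld quality is profitable.

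We claim that $P_\rho(X)\ge P_0(X)\ge\underline P$ in every FSE, for some $\underline P>0$ that does not depend on $\rho$. If $\gamma\le\beta$, then $P_0$ is non-increasing, and we take $\underline P=P_0(nK_0)$.

If $\gamma>\beta$, choose $x_0>0$ with $c_1(x_0)\le\mu x_0^\gamma/4$. If $X+\alpha X^\beta\le x_0$, the deviation $(x_0,0)$ earns creator 1 at least $\mu x_0^\gamma/4$. By (1), this forces $X^\gamma\ge x_0^\gamma/4$. In either case $X$ is bounded away from zero, and the claim follows by compactness.

The smallest creator has a share of at most $1/2$. By (6), her first-order condition gives $c_i'(x_i)\ge\underline P/2$. This bounds all qualities from below.

**Step 2: The grid.** A creator's revenue is a function of $(x,s,y,\rho)$ on
$$[0,K]\times[0,1]\times[\tfrac1{2K},nK]\times[0,1].$$
On this domain, that function and $U_P$ have a Lipschitz constant $\Gamma=\mathrm{poly}(n,K)$ in the maximum norm. Let $1/\delta=\lceil\max\{2K,\,4n\Gamma/\varepsilon\}\rceil$. All the grids and dynamic programs then have polynomial size.

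**Step 3: Revenue.** Take any FSE, and round $\rho$ and all qualities down to the grid. Costs do not increase, and each total changes by at most $n\delta$. Each creator's utility falls by at most $n\Gamma\delta\le\varepsilon/4$, and the utility of each deviation rises by at most $\varepsilon/4$. So the rounded profile passes the test.

The algorithm therefore finds a profile with the same rounded $\rho$ and the same total. Its revenue is at most $\varepsilon/4$ below that of the FSE. Taking the supremum over FSEs shows that the output has revenue at least $\mathrm{OPT}-\varepsilon$.

**Step 4: Incentives.** At the output, deviations above $K$ are worse than quality $0$. Any other deviation can be rounded down to the grid at a loss of at most $\Gamma\delta$. So no deviation gains more than $\varepsilon/2+\Gamma\delta\le\varepsilon$, and the output is an $\varepsilon$-FSE. ∎
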